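# Nonsecant $\mathcal{L}QN$ methods under a directional Powell condition, and their convergence with separable nonsmooth penalties

Claude

*Autonomous unpublished manuscript*

**Summary.** The global convergence theorem of Di Fiore, Fanelli, Lepore and Zellini for nonsecant $\mathcal{L}QN$ methods requires Powell's ratio $\|\mathbf y_k\|^2/\mathbf y_k^T\mathbf s_k$ to be bounded. We show that this condition can be imposed one direction at a time. If the gradient differences grow at most exponentially and the ratio is bounded along one eigenvector of the algebra $\mathcal L$, then the corresponding gradient component has a subsequence tending to zero. We deduce that the unmodified method, with weak Wolfe steps, minimizes a class of nondifferentiable convex functions from any starting point and any positive definite initial matrix. The class consists of the functions with bounded level sets that are sums of a smooth convex term and a piecewise $C^{1,1/2}$ convex penalty, separable in a real eigenbasis of $\mathcal L$. It includes $\ell_1$-regularized problems. Neither the exponent $1/2$ nor the separability can be relaxed. If the minimizer is unique and the penalty is piecewise $C^{1,1}$, the function values converge at a polynomial rate.

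*Mathematics Subject Classification:* 65K10, 90C53, 90C25

## 1 Introduction

The $\mathcal{L}QN$ methods of Di Fiore, Fanelli, Lepore and Zellini [4] apply the $BFGS$ formula to the projection of the Hessian approximation onto an algebra $\mathcal L$ of simultaneously diagonalizable matrices. When the diagonalizing transform is fast, a step costs $O(n\log n)$ operations and $O(n)$ storage. For diagonal $\mathcal L$ the recursion is a diagonal update of the kind studied by Gilbert and Lemaréchal [6].

The main result of [4] (Theorems 3.2 and 5.3) extends Powell's theorem [10] to the nonsecant ($\mathcal{NS}$) versions of these methods. It gives $\liminf\|\mathbf g_k\|=0$ provided that

$$\|\mathbf y_k\|^2\le M\,\mathbf y_k^T\mathbf s_k , \tag{1.1}$$

where $\mathbf g_k$ is the gradient, $\mathbf s_k$ the step and $\mathbf y_k=\mathbf g_{k+1}-\mathbf g_k$. Function values then converge to the minimum for convex $C^2$ functions with bounded level sets. Cipolla, Di Fiore and Zellini [3] extended the theory to the restricted Broyden class and to adaptively chosen algebras. Ding, Jin, Yang and Zhou [5] obtained the rate $O(k^{-1/2})$ for the smallest gradient norm of $BFGS$. All these results rely on (1.1), which fails when arbitrarily short steps cross a kink of the objective.

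Full $BFGS$ often works in the presence of kinks [9], and some special cases were explained by Guo and Lewis [7]. The closest work to ours is that of Xie [12]. He proves global convergence of $BFGS$ for a smooth convex function plus a positively homogeneous convex term centred at the minimizer. For general $\ell_1$-regularized losses his result is local, near a unique minimizer. He also shows that $BFGS$ can fail on a convex polyhedral function. Among methods with $O(n)$ storage, Asl and Overton showed that both the gradient method [1] and scaled memoryless $BFGS$ [2] can stall on

$$\alpha|x_1|+x_2+\dots+x_n \tag{1.2}$$

when $\alpha$ is large.

In this paper (1.1) is replaced by a condition on $\mathbf y_k^TP\mathbf y_k$, where $P$ is positive semidefinite and may have rank one. The resulting Theorem 3.2 contains Theorem 3.2 of [4]. Its main application concerns

$$F(\mathbf x)=f(\mathbf x)+\sum_{i=1}^n\phi_i([U^T\mathbf x]_i), \tag{1.3}$$

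where $U$ is a real orthogonal matrix diagonalizing $\mathcal L$, $f$ is convex with a locally Lipschitz gradient, and the $\phi_i$ are convex and piecewise $C^{1,1/2}$. If the initial level set is bounded, the $\mathcal{NS}$ $\mathcal LQN$ method drives $F$ to its minimum (Theorem 4.3). No proximal step, smoothing or safeguard is added to the algorithm. Uniqueness of the minimizer and nondegeneracy are not needed, and the starting point is arbitrary.

A rate is proved in Section 5 under stronger assumptions. Section 6 shows that the hypotheses on the penalty are sharp. The secant versions of the methods are not treated.

Two ideas come from Xie's analysis of $BFGS$ [12]. The first is that the numbers $1/\mathbf g_k^TB_k^{-1}\mathbf g_k$ must grow on average even without smoothness. Our potential $\det(I+tB^{-1})$ is the generating function of the principal minors he uses. The second is to test $B_k$ along selected vectors, including $\mathbf x_k-\mathbf x_*$, instead of taking its trace. We show how both devices survive the projection onto $\mathcal L$. The passage from local to global convergence rests on a property of $\mathcal LQN$ that $BFGS$ lacks: each coordinate moves against its own gradient component (Lemma 4.2). Separability plays a similar role in the theory of coordinate descent [11].

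## 2 The nonsecant scheme and the $\mathcal LQN$ methods

Let $F:\mathbb R^n\to\mathbb R$ be continuously differentiable or convex. In the first case $\mathbf g_k=\nabla F(\mathbf x_k)$. In the second, $\mathbf g_k$ is any subgradient at $\mathbf x_k$. We write *pd* for real symmetric positive definite.

Starting from $\mathbf x_0$ and a *pd* matrix $B_0$, the $\mathcal{NS}$ scheme of [4] chooses a *pd* matrix $\tilde B_k$ and sets

$$
\begin{aligned}
&\mathbf s_k=-\lambda_k\tilde B_k^{-1}\mathbf g_k,\qquad \mathbf x_{k+1}=\mathbf x_k+\mathbf s_k,\qquad \mathbf y_k=\mathbf g_{k+1}-\mathbf g_k,\\
&B_{k+1}=\tilde B_k-\frac{\tilde B_k\mathbf s_k\mathbf s_k^T\tilde B_k}{\mathbf s_k^T\tilde B_k\mathbf s_k}+\frac{\mathbf y_k\mathbf y_k^T}{\mathbf y_k^T\mathbf s_k}.
\end{aligned}\tag{2.1}
$$

For fixed $0<c_1<c_2<1$, the step length $\lambda_k>0$ satisfies the weak Wolfe conditions (called $AG$ in [4]):

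$$F(\mathbf x_{k+1})\le F(\mathbf x_k)+c_1\mathbf g_k^T\mathbf s_k,\qquad \mathbf g_{k+1}^T\mathbf s_k\ge c_2\,\mathbf g_k^T\mathbf s_k. \tag{2.2}$$

The algorithm stops at a stationary point if $\mathbf g_k=\mathbf 0$. Otherwise we call the infinite sequence satisfying (2.1) and (2.2) a *run*. The letter $C$ denotes positive constants that may depend on the run but not on $k$.

Put

$$a_k=\mathbf y_k^T\mathbf s_k,\qquad b_k=-\mathbf g_k^T\mathbf s_k,\qquad u_k=\frac1{\mathbf g_k^T\tilde B_k^{-1}\mathbf g_k},\qquad \sigma=1-c_2 .$$

If $F(\mathbf x_k)$ is bounded below, (2.2) gives

$$a_k\ge\sigma b_k>0,\qquad \sum_k b_k<\infty. \tag{2.3}$$

In particular every $B_k$ is *pd*. Since $\lambda_k=u_kb_k$ and $\mathbf s_k^T\tilde B_k\mathbf s_k=u_kb_k^2$, the update and the usual determinant formula read

$$B_{k+1}=\tilde B_k-u_k\mathbf g_k\mathbf g_k^T+\frac{\mathbf y_k\mathbf y_k^T}{a_k},\qquad \det B_{k+1}=\frac{a_k}{u_kb_k^2}\det\tilde B_k. \tag{2.4}$$

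Let $U$ be unitary, and let $\mathcal L$ be the algebra of all matrices diagonalized by $U$. As in [4], assume that $\mathcal L$ is spanned by real matrices. The Frobenius projection of a *pd* matrix $B$ onto $\mathcal L$ is the *pd* matrix

$$\mathcal L_B=U\operatorname{diag}([U^*BU]_{ii})\,U^*$$

(see [4, Section 4 and Proposition 5.1]). The $\mathcal{NS}$ $\mathcal LQN$ method is (2.1) with $\tilde B_k=\mathcal L_{B_k}$. For $t>0$ define

$$\Theta_t(B)=\det(I+tB^{-1})\ge1 .$$

**Proposition 2.1.** *If $B$ is pd, then $\operatorname{tr}(P\mathcal L_B)=\operatorname{tr}(PB)$ for every $P\in\mathcal L$, and $\Theta_t(\mathcal L_B)\le\Theta_t(B)$ for every $t>0$.*

*Proof.* The equality holds because $U^*PU$ is diagonal. The vector of eigenvalues of $\mathcal L_B$ is obtained from that of $B$ by applying a doubly stochastic matrix. The inequality follows from Jensen's inequality for the convex function $x\mapsto\log(1+t/x)$. □

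## 3 Global convergence under a directional condition

Consider a run on which $F(\mathbf x_k)$ is bounded below. We assume that one of the following conditions holds for all $k$, with some constant $K\ge1$.

**(A)** $\operatorname{tr}\tilde B_k\le\operatorname{tr}B_k$, $\ \det\tilde B_k\ge\det B_k$, and $\|\mathbf y_k\|^2/a_k\le K^{k+1}$.

**(B)** $\Theta_t(\tilde B_k)\le\Theta_t(B_k)$ for all $t>0$, and $\|\mathbf y_k\|\le K^{k+1}$.

The two matrix inequalities in (A) are those of [4, (3.2)]. By Proposition 2.1, condition (B) holds for the $\mathcal LQN$ method whenever the vectors $\mathbf g_k$ are bounded. It places no restriction on Powell's ratio.

**Lemma 3.1.** *Under (A) or (B),*

$$\prod_{j<k}u_j\,(b_j+k^{-2})\ge C^{-k}\qquad(k\ge1). \tag{3.1}$$

*Proof.* Under (A), (2.4) gives $\operatorname{tr}B_k\le\operatorname{tr}B_0+kK^k$, and so $\det B_k\le(\operatorname{tr}B_k)^n\le C^k$. By (2.3) and (2.4),

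$$\det B_k\ge\det B_0\prod_{j<k}\frac{\sigma}{u_jb_j}.$$

These two bounds give (3.1).

Under (B), let $\hat B=\tilde B_j-u_j\mathbf g_j\mathbf g_j^T$, so that $0\preceq\hat B\preceq\tilde B_j$. Then

$$\det(B_{j+1}+tI)=\det(\hat B+tI)\Big(1+\frac{\mathbf y_j^T(\hat B+tI)^{-1}\mathbf y_j}{a_j}\Big)\le\det(\tilde B_j+tI)\Big(1+\frac{\|\mathbf y_j\|^2}{ta_j}\Big).$$

Divide by the expression (2.4) for $\det B_{j+1}$ and use $b_j/a_j\le1/\sigma$. We obtain

$$\Theta_t(B_{j+1})\le\sigma^{-2}u_j\Big(b_j+\frac{\|\mathbf y_j\|^2}{t}\Big)\Theta_t(B_j).$$

Fix $k$, take $t=k^2K^{2k}$, and multiply these inequalities for $j<k$. Since $\Theta_t(B_k)\ge1$ and $\Theta_t(B_0)\le(1+t\|B_0^{-1}\|)^n\le C^k$, we get (3.1). □

**Theorem 3.2.** *Let $F(\mathbf x_k)$ be bounded below, and assume (A) or (B). Let $P\neq0$ be real symmetric positive semidefinite, with $\operatorname{tr}(P\tilde B_k)\le\operatorname{tr}(PB_k)$ for all $k$. Put*

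$$T_k=\operatorname{tr}(PB_0)+\sum_{j<k}\frac{\mathbf y_j^TP\mathbf y_j}{\mathbf y_j^T\mathbf s_j},\qquad m_k=\min_{j<k}\mathbf g_j^TP\mathbf g_j .$$

*Then*

$$\sum_{k\ge1}\frac{k}{T_k}\,m_k<\infty. \tag{3.2}$$

*In particular:*

*i) if $\sum_k k/T_k=\infty$, then $\liminf\mathbf g_k^TP\mathbf g_k=0$;*

*ii) if $T_k=O(k)$, then $m_k=o(1/k)$.*

*Proof.* Multiply the first identity in (2.4) by $P$, take traces and sum. This gives

$$\operatorname{tr}(PB_k)+\sum_{j<k}u_j\,\mathbf g_j^TP\mathbf g_j\le T_k. \tag{3.3}$$

The arithmetic–geometric mean inequality and Lemma 3.1 now yield

$$\frac{k\,m_k}{T_k}\le\Big(\prod_{j<k}u_j\Big)^{-1/k}\le C\Big(\prod_{j<k}\big(b_j+(j+1)^{-2}\big)\Big)^{1/k}.$$

Carleman's inequality [8, Theorem 334] states that

$$\sum_{k\ge1}(r_0\cdots r_{k-1})^{1/k}\le e\sum_{j\ge0}r_j$$

for positive numbers $r_j$. Together with (2.3), it proves (3.2).

Under ii), the nonincreasing sequence $m_k$ is summable, so $km_k\to0$.

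Under i), (3.2) gives $m_k\to0$. The run restarted at any index $l$ again satisfies (A) or (B), with a larger $K$. By (3.3), its $k$-th sum is at most $T_{l+k}$, so it also satisfies the hypothesis of i). Hence $\inf_{j\ge l}\mathbf g_j^TP\mathbf g_j=0$ for every $l$. □

Taking $P=I$ and (A) recovers [4, Theorem 3.2], with the rate $\min_{j<k}\|\mathbf g_j\|=o(k^{-1/2})$ along each run. It also shows that, for the conclusion $\liminf\|\mathbf g_k\|=0$, the constant $M$ in (1.1) may grow like $k\log k$. The case we need is the opposite one, in which $P$ has the smallest possible rank.

**Corollary 3.3.** *Consider a run of the $\mathcal{NS}$ $\mathcal LQN$ method with $F(\mathbf x_k)$ bounded below and $\|\mathbf y_k\|\le K^{k+1}$. Let $\mathbf v$ be a column of $U$. If*

$$|\mathbf v^*\mathbf y_k|^2\le M\,\mathbf y_k^T\mathbf s_k\quad\text{for all large }k, \tag{3.4}$$

*then $\liminf|\mathbf v^*\mathbf g_k|=0$.*

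*Proof.* The algebra $\mathcal L$ contains $\mathbf v\mathbf v^*$ and is closed under conjugation. Hence it contains the real part $P$ of $\mathbf v\mathbf v^*$. For real $\mathbf z$ we have $\mathbf z^TP\mathbf z=|\mathbf v^*\mathbf z|^2$. Apply Proposition 2.1 and Theorem 3.2 with condition (B). □

For example, let $U=I$ and let $F$ be the function (1.2), with $n\ge2$ and $\alpha>0$. The second component of $\mathbf g_k$ equals $1$ for all $k$, so (3.4) holds while the conclusion of Corollary 3.3 fails. Therefore every run has $F(\mathbf x_k)\to-\infty$, whatever the value of $\alpha$.

## 4 Convergence of $\mathcal LQN$ methods for nonsmooth convex functions

From now on $U$ is real orthogonal and $\tilde B_k=\mathcal L_{B_k}$.

**Definition.** *A convex function $\phi:\mathbb R\to\mathbb R$ is piecewise $C^{1,\nu}$ if every $t\in\mathbb R$ has a $\rho>0$ such that $\phi$ has a $\nu$-Hölder continuous derivative on each of the intervals $(t-\rho,t)$ and $(t,t+\rho)$.*

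We make the following assumption.

**(H)** $F$ has the form (1.3). The function $f$ is convex on $\mathbb R^n$ and $\nabla f$ is locally Lipschitz. Each $\phi_i$ is convex and piecewise $C^{1,1/2}$. The level set $\mathcal I_0=\{\mathbf x:F(\mathbf x)\le F(\mathbf x_0)\}$ is bounded.

Admissible penalties include $|t|$, $\max\{t,0\}$, the elastic net, every convex piecewise linear-quadratic function, and $|t|^p$ for $p\ge3/2$.

The change of variables $\mathbf x\mapsto U^T\mathbf x$ maps runs to runs, so we may suppose that $U=I$. Write

$$\tilde B_k=\operatorname{diag}(D_{k,1},\dots,D_{k,n}),\qquad w_{k,i}=\frac{u_kg_{k,i}^2}{D_{k,i}}.$$

The weights $w_{k,i}$ are nonnegative and sum to $1$ over $i$. By (2.1) and (2.4),

$$s_{k,i}=-\frac{\lambda_kg_{k,i}}{D_{k,i}},\qquad g_{k,i}s_{k,i}=-w_{k,i}b_k,\qquad D_{k+1,i}=(1-w_{k,i})D_{k,i}+\frac{y_{k,i}^2}{a_k}. \tag{4.1}$$

We first check that the kinks do not obstruct the line search. The one-dimensional part of the argument is standard; compare [9].

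**Proposition 4.1.** *Assume (H). If $F$ is differentiable at $\mathbf x_k\in\mathcal I_0$ and $\mathbf g_k\ne\mathbf 0$, then there is a step length satisfying (2.2) for which $F$ is differentiable at $\mathbf x_{k+1}$.*

*Proof.* Let $\mathbf d=-\tilde B_k^{-1}\mathbf g_k$ and $\chi(\lambda)=F(\mathbf x_k+\lambda\mathbf d)$. The function $\chi$ is convex and bounded below, and $\chi'(0)<0$. Hence

$$\lambda_*=\inf\{\lambda>0:\chi'_+(\lambda)\ge c_2\chi'(0)\}$$

is positive and finite, and

$$\chi(\lambda_*)\le\chi(0)+c_2\lambda_*\chi'(0)<\chi(0)+c_1\lambda_*\chi'(0).$$

Thus (2.2) holds at every point of differentiability with $\lambda$ in some interval $(\lambda_*,\lambda_*+\epsilon)$. A coordinate with $d_i=0$ stays at a point where $\phi_i$ is differentiable. Each other coordinate meets only finitely many kinks on this interval. □

We also need a standard consequence of convexity. Let $L>0$ be a Lipschitz constant for $\nabla f$ on the set of points within distance $1$ of $\mathcal I_0$. Choose it no smaller than the diameter of $\nabla f(\mathcal I_0)$. Put

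$$R(\mathbf x',\mathbf x)=f(\mathbf x')-f(\mathbf x)-\nabla f(\mathbf x)^T(\mathbf x'-\mathbf x).$$

For $\mathbf x,\mathbf x'\in\mathcal I_0$, the vector $\mathbf h=(\nabla f(\mathbf x')-\nabla f(\mathbf x))/L$ has norm at most $1$. Bound $f(\mathbf x'-\mathbf h)$ from below by the tangent plane at $\mathbf x$, and from above by the quadratic estimate at $\mathbf x'$. This gives

$$\|\nabla f(\mathbf x')-\nabla f(\mathbf x)\|^2\le2L\,R(\mathbf x',\mathbf x). \tag{4.2}$$

Since the $\phi_i$ are convex,

$$R(\mathbf x_{k+1},\mathbf x_k)\le F(\mathbf x_{k+1})-F(\mathbf x_k)-\mathbf g_k^T\mathbf s_k\le b_k.$$

Consequently

$$\|\nabla f(\mathbf x_{k+1})-\nabla f(\mathbf x_k)\|^2\le2Lb_k. \tag{4.3}$$

The next lemma shows that a failure of the method would have to be visible in one fixed coordinate. It does not assume that the iterates converge.

**Lemma 4.2.** *Assume (H), and suppose that $\lim F(\mathbf x_k)>\min F$. Then there are an index $i$ and a number $c>0$ such that, for all large $k$, $g_{k,i}$ has a constant sign and $|g_{k,i}|\ge c$.*

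*Proof.* Let $\bar{\mathbf x}$ be a cluster point of the iterates, so that $F(\bar{\mathbf x})=\lim F(\mathbf x_k)$. Put $\bar{\mathbf g}=\nabla f(\bar{\mathbf x})$ and $\psi_i(t)=\phi_i(t)+\bar g_it$. Then

$$F(\mathbf x)-F(\bar{\mathbf x})=R(\mathbf x,\bar{\mathbf x})+\sum_i\big(\psi_i(x_i)-\psi_i(\bar x_i)\big). \tag{4.4}$$

Let $N$ be the set of indices $i$ for which $\bar x_i$ does not minimize $\psi_i$. It is nonempty, since otherwise (4.4) would show that $\bar{\mathbf x}$ minimizes $F$.

Choose $c,\rho>0$ such that, for each $i\in N$, all subgradients of $\psi_i$ on $[\bar x_i-\rho,\bar x_i+\rho]$ have the same sign and modulus at least $2c$. Decrease $\rho$ so that

$$\sum_{i\in N}|\psi_i(t_i)-\psi_i(\bar x_i)|\le\frac{c^2}{4L}\quad\text{whenever }|t_i-\bar x_i|\le\rho\text{ for all }i\in N .$$

Finally, choose $l$ such that

$$\|\mathbf x_l-\bar{\mathbf x}\|\le\frac\rho2,\qquad F(\mathbf x_l)-F(\bar{\mathbf x})\le\frac{c^2}{4L},\qquad\sum_{j\ge l}b_j\le\frac{c\rho}2 .$$

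We claim that, for every $k\ge l$,

$$|x_{k,i}-\bar x_i|\le\rho\qquad(i\in N). \tag{4.5}$$

Suppose that (4.5) holds at some $k\ge l$. The terms of (4.4) with $i\notin N$ are nonnegative, so $R(\mathbf x_k,\bar{\mathbf x})\le c^2/(2L)$. By (4.2), $\|\nabla f(\mathbf x_k)-\bar{\mathbf g}\|\le c$.

Now $g_{k,i}$ is a subgradient of $\psi_i$ at $x_{k,i}$ plus the $i$-th component of $\nabla f(\mathbf x_k)-\bar{\mathbf g}$. For $i\in N$ it therefore has the sign of the subgradients of $\psi_i$ at $\bar x_i$, and $|g_{k,i}|\ge c$. By (4.1), $|s_{k,i}|\le b_k/c$.

Hence, if (4.5) holds at $l,\dots,k$, then

$$|x_{k+1,i}-\bar x_i|\le\frac\rho2+\frac1c\sum_{j\ge l}b_j\le\rho\qquad(i\in N).$$

The claim follows by induction, and any $i\in N$ has the required property. □

**Theorem 4.3.** *Assume (H). For every $\mathbf x_0$, every pd matrix $B_0$ and every $0<c_1<c_2<1$, each run of the $\mathcal{NS}$ $\mathcal LQN$ method satisfies*

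$$F(\mathbf x_k)\to\min F .$$

*Every cluster point of $\{\mathbf x_k\}$ is a minimizer. If the minimizer is unique, the whole sequence converges to it.*

*Proof.* Suppose that $\lim F(\mathbf x_k)>\min F$, and take $i$ and $c$ from Lemma 4.2. By (4.1), the bounded sequence $x_{k,i}$ is eventually strictly monotone. It therefore approaches a limit $t$ from one side, without reaching it. For large $k$ it lies in an interval on which $\phi_i'$ is $1/2$-Hölder, and so

$$|\phi_i'(x_{k+1,i})-\phi_i'(x_{k,i})|^2\le C|s_{k,i}|\le Cb_k/c .$$

Combining this with (4.3) and (2.3), we obtain $y_{k,i}^2\le Ca_k$ for all large $k$.

The subgradients of $F$ are bounded on $\mathcal I_0$, so Corollary 3.3 applies. It gives $\liminf|g_{k,i}|=0$, a contradiction. The remaining assertions follow from the compactness of $\mathcal I_0$. □

The case $\phi_i=0$ recovers the convex part of [4, Theorem 5.3] for real $U$ and $f$ convex on $\mathbb R^n$. The algorithm is unchanged, so its cost per step is still that given in [4, Theorem 6.1].

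## 5 Rate of convergence

For $BFGS$, Xie [12, Lemma 2] gives an exact identity for $(\mathbf x_k-\mathbf x_*)^TB_k(\mathbf x_k-\mathbf x_*)$. The projection onto $\mathcal L$ destroys this identity. It can be replaced by an inequality whose loss is controlled by the decrease of $F$.

**Theorem 5.1.** *Assume (H). Suppose also that $F$ has a unique minimizer $\mathbf x_*$ and that the $\phi_i$ are piecewise $C^{1,1}$. Then each run of the $\mathcal{NS}$ $\mathcal LQN$ method satisfies*

$$F(\mathbf x_k)-F(\mathbf x_*)=O(k^{-\gamma}),\qquad \gamma=\begin{cases}1&\text{if }c_1\ge1/2,\\[2pt] c_1/(1+c_1)&\text{if }c_1<1/2.\end{cases}$$

*The implied constant depends on the run.*

*Proof.* Put

$$\mathbf z_k=\mathbf x_k-\mathbf x_*,\qquad \delta_k=F(\mathbf x_k)-F(\mathbf x_*)>0,\qquad E_k=\sum_iD_{k,i}z_{k,i}^2 .$$

Let $\kappa=0$ if $c_1\ge1/2$, and $\kappa=1/c_1$ otherwise. We omit the index $k$ when no confusion can arise. By (4.1), $E_{k+1}=\hat E+G$, where

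$$\hat E=\sum_i(1-w_i)D_i(z_i+s_i)^2,\qquad G=\frac1a\sum_iy_i^2z_{k+1,i}^2 .$$

We first bound $\hat E$. Let $H=\mathbf g^T\mathbf z$ and $\beta=b/H$. Convexity gives $H\ge\delta_k$, and the Cauchy–Schwarz inequality gives $uH^2\le E_k$. Using $D_is_i=-ubg_i$ and $w_iD_i=ug_i^2$, we find

$$\hat E=E_k-2ubH+ub^2-u\sum_i(g_iz_i-w_ib)^2 .$$

The last sum is at least $(H-b)^2/n$. Therefore

$$\hat E+\frac{uH^2}n\le E_k+\Big(1-\frac1n\Big)uH^2\big((\beta-1)^2-1\big)\le E_k\max\{1,(\beta-1)^2\}.$$

By (2.2), $\delta_{k+1}\le(1-c_1\beta)\delta_k$. If $c_1\ge1/2$, then $\beta<2$ and the maximum equals $1$. Otherwise the maximum is at most $e^\beta\le(\delta_k/\delta_{k+1})^{1/c_1}$. In both cases

$$\delta_{k+1}^\kappa\Big(\hat E+\frac{u_k\delta_k^2}n\Big)\le\delta_k^\kappa E_k. \tag{5.1}$$

Next we show that $G\le C$. The contribution of $f$ is bounded, by (4.3) and (2.3). Let $\eta_i$ be the part of $y_i$ due to $\phi_i$. Monotonicity of $\nabla f$ and of each $\partial\phi_j$ gives $0\le\eta_is_i\le a$. By Theorem 4.3, $\mathbf z_k\to\mathbf 0$. For large $k$ there are thus two cases.

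- If $z_{k,i}z_{k+1,i}>0$, both iterates lie in an interval on which $\phi_i'$ is Lipschitz. Then $\eta_i^2\le C\eta_is_i\le Ca$.
- Otherwise $|z_{k+1,i}|\le|s_i|$, and $\eta_i^2z_{k+1,i}^2\le a^2$.

Since $a_k$ and $\mathbf z_k$ are bounded, $G\le C$ follows.

Summing (5.1) now gives

$$\sum_{j<k}u_j\delta_j^2\le Ck\,\delta_k^{-\kappa}.$$

Moreover, by (2.2),

$$\frac{c_1b_j}{\delta_j^2}\le\frac1{\delta_{j+1}}-\frac1{\delta_j}.$$

Lemma 3.1 and two applications of the arithmetic–geometric mean inequality yield

$$\frac1C\le\Big(\frac1k\sum_{j<k}u_j\delta_j^2\Big)\Big(\frac1k\sum_{j<k}\frac{b_j+k^{-2}}{\delta_j^2}\Big)\le\frac{C}{k\,\delta_k^{1+\kappa}}\Big(\frac1{c_1}+\frac1{k\delta_k}\Big).$$

Thus either $\delta_k\le1/k$ or $\delta_k^{1+\kappa}\le C/k$. Since $\gamma=1/(1+\kappa)$, the proof is complete. □

We do not claim that the exponent $\gamma$ is optimal.

## 6 Sharpness of the assumptions on the penalty

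In this section $\mathcal L$ is the algebra of diagonal matrices, and the constants $0<c_1<c_2<1$ are arbitrary. The first example shows that the exponent $1/2$ in (H) cannot be lowered, even when $f=0$.

**Proposition 6.1.** *For $p>1$, let*

$$F(\mathbf x)=x_1+|x_1|^p+|x_2|+|x_3| .$$

*If $p\ge3/2$, every run of the $\mathcal{NS}$ $\mathcal LQN$ method converges to the minimizer. If $p<3/2$, some run converges to the origin, which is not a minimizer. All iterates of that run are points of differentiability.*

*Proof.* The first assertion follows from Theorem 4.3. For the second, put

$$\nu=p-1,\qquad\epsilon=\frac{1-2\nu}4,\qquad q=\frac2\epsilon>8 .$$

Let $\xi_k=\xi_{k-1}^q$ for $k\ge0$. The number $\xi_{-1}>0$ is taken small enough, depending only on $p$ and $c_1$, for the estimates below.

We prescribe the gradients first and recover the iterates afterwards. Set $x_{k,1}=\xi_k$ and $g_{k,1}=1+p\xi_k^\nu\in[1,2]$. At step $k$, let $(m,r)=(2,3)$ if $k$ is even and $(m,r)=(3,2)$ if $k$ is odd. Starting from $g_{0,2}=g_{0,3}=1$, set

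$$g_{k+1,m}=-g_{k,m},\qquad g_{k+1,r}=g_{k,r}.$$

Take $\lambda_k=D_{k,1}(\xi_k-\xi_{k+1})/g_{k,1}$, and define $\mathbf s_k$ and $D_{k+1,i}$ by (4.1). Then $s_{k,1}=\xi_{k+1}-\xi_k$.

Write $\theta=\xi_{k-1}$ and $\xi=\xi_k$, so that $\theta^{-2}=\xi^{-\epsilon}$. We claim that

$$1\le D_{k,m}\le\theta^{-\epsilon},\qquad\theta^{-2\epsilon}\le D_{k,1},\,D_{k,r}\le\theta^{-2}. \tag{6.1}$$

Choose a diagonal $B_0$ satisfying (6.1) for $k=0$, and suppose that (6.1) holds at $k$. Since $u_k\le D_{k,m}$, we have

$$w_1\le4\theta^\epsilon,\qquad w_r\le\theta^\epsilon,\qquad w_m\ge1-5\theta^\epsilon\ge\tfrac12 .$$

Also $\xi/4\le\lambda_k\le\xi^{1-\epsilon}$. Using $|g_1s_1|\le b=|s_m|/w_m$, we obtain

$$\tfrac14\xi^{1+\epsilon}\le|s_i|\le\xi^{1-\epsilon}\quad(i=2,3),\qquad\tfrac12\xi\le b\le2\xi^{1-\epsilon}. \tag{6.2}$$

Furthermore $y_ms_m=2w_mb$, $y_r=0$ and $0<y_1s_1\le w_1b$. Hence $b\le a\le2b$. Finally, $\xi^\nu/2\le|y_1|\le1$.

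Substitution in (4.1) gives

$$
\begin{aligned}
\xi^{-2\epsilon}\le\xi^{\epsilon-1}&\le D_{k+1,m}\le\xi^{-\epsilon}+8/\xi\le\xi^{-2},\\
\xi^{-2\epsilon}\le\tfrac1{16}\xi^{-3\epsilon}&\le D_{k+1,1}\le\xi^{-\epsilon}+2/\xi\le\xi^{-2},\\
1\le\tfrac12\theta^{-2\epsilon}&\le D_{k+1,r}\le\xi^{-\epsilon}.
\end{aligned}
$$

Since $m$ and $r$ exchange roles, this is (6.1) at $k+1$.

Now define $x_{k,i}=-\sum_{j\ge k}s_{j,i}$ for $i=2,3$. By (6.2),

$$\sum_{j>k}|s_{j,i}|\le\xi^2<|s_{k,i}| .$$

So $x_{k,i}$ is nonzero and has the sign of $g_{k,i}$. Thus $\mathbf g_k=\nabla F(\mathbf x_k)$.

The second condition in (2.2) holds because $a\ge b$. For the first, note that $F(\mathbf x_k)\ge|x_{k,m}|\ge w_mb-\xi^2$ and $F(\mathbf x_{k+1})\le3\xi^2$. Therefore

$$F(\mathbf x_k)-F(\mathbf x_{k+1})\ge(1-5\theta^\epsilon-8\xi)\,b\ge c_1b .$$

We have constructed a run with $\mathbf x_k\to\mathbf 0$. The partial derivative of $F$ with respect to $x_1$ equals $1$ at the origin, so the origin is not a minimizer. □

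The second example shows that the penalty must be separable in the basis that diagonalizes $\mathcal L$. The mechanism is the one found for the gradient method in [1].

**Proposition 6.2.** *Let $\alpha=1+2/c_1$ and*

$$F(\mathbf x)=\alpha|x_1-x_2|+|x_1+x_2| .$$

*Let $\mathbf x_0$ satisfy $x_{0,1}+x_{0,2}=2$ and $x_{0,1}-x_{0,2}=1/\alpha$. For every pd matrix $B_0$, every run of the $\mathcal{NS}$ $\mathcal LQN$ method through points of differentiability satisfies $F(\mathbf x_k)\ge1$ for all $k$, although $\min F=0$.*

*Proof.* Such runs exist by the argument of Proposition 4.1, because a line through a point of differentiability meets each of the two kink lines at most once.

Both components of every gradient of $F$ have modulus at least $\alpha-1$. By (4.1), $(\alpha-1)\|\mathbf s_j\|_1\le b_j$. Put $\ell_k=\sum_{j<k}\|\mathbf s_j\|_1$. Since $F(\mathbf x_0)=3$ and $F(\mathbf x_k)\ge2-\ell_k$, (2.2) gives

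$$2\ell_k\le c_1\sum_{j<k}b_j\le F(\mathbf x_0)-F(\mathbf x_k)\le1+\ell_k .$$

Hence $\ell_k\le1$ and $F(\mathbf x_k)\ge1$. □

If the diagonal algebra is replaced by the algebra of $2\times2$ circulants, the same function satisfies (H), and by Theorem 4.3 every run converges to its minimizer. For nonsmooth functions, therefore, the choice of $\mathcal L$ can decide whether the method reaches a minimizer at all.
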